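\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{scheme}{Algorithm}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\osc}[1]{\|#1\|_{\mathrm{osc}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Damped Sinkhorn Iterations\\
via the Data-Processing Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the damped Sinkhorn algorithm of Chizat and Va\v{s}kevi\v{c}ius for
Wasserstein barycenters with inner regularization $\lambda$ and outer
regularization $\tau$. For a cost with values in $[0,c_\infty]$, their main
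theorem bounds the dual gap after $t$ iterations by
$2c_\infty^2/(\min(\lambda,\tau)\,t)$. We give a short, self-contained proof
based on one identity, which writes an increment of the dual objective as a
linear term plus two relative entropies with coefficients $\tau$ and $\lambda$.
The proof treats all parameter values at once, needs no estimate on normalizing
constants, and never differentiates the objective. It also halves the bound.
\end{abstract}

\section{Introduction}

A Wasserstein barycenter averages a family of probability measures by moving
their mass, and so takes account of the geometry of the space on which they live
\cite{AC}. Such barycenters are hard to compute in high dimension \cite{AB}. A
common remedy is to add an entropic penalty, which makes the problem accessible
to Sinkhorn-type algorithms \cite{CD,BCCNP}.

For a cost $c$ and a parameter $\lambda>0$, let $T_\lambda(\mu,\rho)$ be the
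infimum of $\int c\,d\gamma+\lambda\KL(\gamma,\mu\otimes\rho)$ over all couplings
$\gamma$ of $\mu$ and $\rho$. The $(\lambda,\tau)$-barycenter of
$\nu^1,\dots,\nu^k$, with weights $w_1,\dots,w_k$ and reference measure $\piref$,
solves
\begin{equation}\label{eq:primal}
  \min_{\mu}\ \sum_{j=1}^k w_jT_\lambda(\mu,\nu^j)+\tau\KL(\mu,\piref).
\end{equation}
Chizat \cite{C} showed that this family contains several earlier notions of
entropic barycenter, and that the choice $\tau=\lambda/2$ cancels the leading
bias for smooth densities. When $\tau=\lambda$, the problem can be solved by
iterative Bregman projections \cite{BCCNP}, whose complexity was analyzed in
\cite{K}. For arbitrary $\lambda,\tau>0$, Chizat and Va\v{s}kevi\v{c}ius
\cite{CV} damped the Sinkhorn update by the factor $\min(1,\tau/\lambda)$ and
proved an $O(1/t)$ rate for the dual gap. This is their main result
\cite[Theorem~1]{CV}, and it is the subject of this paper.

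Rates of this kind follow by a standard argument \cite{AWR,DGK} once the error in
the marginals is known to control both the progress of a step and the remaining
gap. The work lies in these two estimates. For the first, the proof in \cite{CV}
shows that the normalizing constant of the current barycenter cannot increase.
This takes two lemmas \cite[Lemmas~3 and~4]{CV}, each of which separates
$\tau\ge\lambda$ from $\tau<\lambda$. Together they combine the
arithmetic--geometric mean inequality with Jensen's inequality for a concave
power in one regime and a convex power in the other. The second estimate rests on
the concavity of the dual objective and a formula for its derivative, both
imported from \cite{C}. We know of no other proof of the theorem. Among later
works, Peyr\'e \cite{P} gives a general $O(1/t)$ analysis of undamped Bregman
projections, and Pan et al.\ \cite{Pan} study Newton methods for
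\eqref{eq:primal} on a fixed support.

Our argument adapts an idea of L\'eger \cite[Lemmas~3 and~4]{L}; see also
\cite{AKL}. For the classical Sinkhorn algorithm, he identified the Bregman
divergence of the semi-dual with a relative entropy between couplings, and then
passed to marginals. In the barycenter problem there are $k$ couplings, their
common first marginal moves, and two regularization strengths are present. We
merge the couplings into one probability measure by drawing the index $j$ at
random, a probabilistic reading of the weighted divergence used in \cite{BCCNP}.
The chain rule splits the relative entropy of two such measures into two terms,
and the dual objective weights them by $\tau$ and $\lambda$. The step size
$\min(\lambda,\tau)$ is the smaller of the two weights.

\subsection{Contributions}

Section~\ref{sec:background} defines the dual problem, Section~\ref{sec:exact}
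proves the main theorem, and Section~\ref{sec:inexact} treats inexact updates.
Our contributions are the following.
\begin{enumerate}
  \item Lemma~\ref{lem:key} gives the identity just described. It is proved by
  adding two lines, and each of the two estimates above follows from it by a
  substitution. It replaces both \cite[Lemmas~3 and~4]{CV} and the facts imported
  from \cite{C}.
  \item Theorem~\ref{thm:main} is \cite[Theorem~1]{CV} with the constant $2$
  replaced by $1$. Its closing steps (an oscillation bound, Pinsker's inequality
  and a telescoping sum) are those of \cite{DGK,CV}, and we claim no novelty for
  them.
  \item The same identity gives the bound on the error of the barycenter
  \cite[Lemma~1]{CV}, originally proved by a separate variational argument, and
  the guarantee for inexact updates \cite[Theorem~2]{CV}. Neither is needed for
  the main theorem.
\end{enumerate}

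\section{Background and Notation}\label{sec:background}

Let $\mathcal X$ be a measurable space, for instance a compact convex subset of
$\mathbb R^d$ as in \cite{CV}. Fix a measurable cost
$c:\mathcal X\times\mathcal X\to[0,c_\infty]$ with $c_\infty<\infty$, a finite
nonzero measure $\piref$, probability measures $\nu^1,\dots,\nu^k$, and weights
$w_j>0$ with $\sum_jw_j=1$. Given $\lambda,\tau>0$, put
\[
  \sigma=\min(\lambda,\tau),\qquad \eta=\sigma/\lambda\in(0,1].
\]
We regard a tuple $\psi=(\psi^1,\dots,\psi^k)$ as the function
$(j,y)\mapsto\psi^j(y)$ on $\mathcal Y=\{1,\dots,k\}\times\mathcal X$, and give
$\mathcal Y$ the probability measure $\nu(\{j\}\times dy)=w_j\nu^j(dy)$. We write
$\ip{f}{\rho}=\int f\,d\rho$ and
$\osc{\psi}=\max_j(\sup\psi^j-\inf\psi^j)$.

\subsection{Relative Entropy}

For probability measures $P\ll Q$, let $\KL(P,Q)=\int\log(dP/dQ)\,dP$, and let
$\|P-Q\|_1=\sup_{|f|\le1}\ip{f}{P-Q}$. We use two textbook facts without proof
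(see, e.g., \cite{PW}). \emph{Pinsker's inequality} states that
$\KL(P,Q)\ge\frac12\|P-Q\|_1^2$; in particular, $\KL\ge0$. The
\emph{data-processing inequality} states that $\KL(P,Q)\ge\KL(P_2,Q_2)$ when $P$
and $Q$ are defined on a product space and have second marginals $P_2$ and $Q_2$.

\subsection{The Dual Barycenter Problem}

The dual objective of \eqref{eq:primal}, denoted
$E^{\boldsymbol\nu,w}_{\lambda,\tau}$ in \cite{CV}, is defined on $L_1(\nu)$ by
\begin{equation}\label{eq:dual}
  E(\psi)=\ip{\psi}{\nu}-\tau\log Z_\psi,
\end{equation}
where\footnote{The weights in $V_\psi$ are missing from the second line of
\cite[Eq.~(8)]{CV}. They are present in its first line and in the algorithm and
proofs of that paper.}
\[
  \phi^j_\psi(x)=-\lambda\log\int e^{(\psi^j(y)-c(x,y))/\lambda}\,\nu^j(dy),
  \qquad V_\psi=\sum_{j=1}^kw_j\phi^j_\psi,
  \qquad Z_\psi=\int e^{-V_\psi/\tau}\,d\piref.
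\]
Call $\psi\in L_1(\nu)$ \emph{feasible} if $e^{\psi/\lambda}\in L_1(\nu)$. In that
case every $\phi^j_\psi$ is bounded. Otherwise $E(\psi)=-\infty$, so any maximizer
of $E$ is feasible.

For feasible $\psi$, set
\begin{equation}\label{eq:densities}
  m_\psi(x)=Z_\psi^{-1}e^{-V_\psi(x)/\tau},\qquad
  p_\psi(x,j,y)=e^{(\phi^j_\psi(x)+\psi^j(y)-c(x,y))/\lambda}.
\end{equation}
By construction, $\mu_\psi=m_\psi\piref$ and $p_\psi(x,j,\cdot)\,\nu^j$ are
probability measures; the former is the barycenter associated with $\psi$. Draw
$X\sim\mu_\psi$ and $J\sim w$ \emph{independently}, and then draw $Y$ from
$p_\psi(X,J,\cdot)\,\nu^J$. Let $\gamma_\psi$ be the law of $(X,J,Y)$ and let
$\nu_\psi$ be the law of $(J,Y)$. Thus $\gamma_\psi$ has density $m_\psi p_\psi$
with respect to $\piref\otimes\nu$, and integrating out $x$ gives
\begin{equation}\label{eq:marginal}
  r_\psi:=\frac{d\nu_\psi}{d\nu}=e^{(\psi-S\psi)/\lambda},
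  \quad\text{where}\quad
  (S\psi)^j(y)=-\lambda\log\int e^{(\phi^j_\psi(x)-c(x,y))/\lambda}\,\mu_\psi(dx).
\end{equation}
The map $S$ is the undamped Sinkhorn update. Replacing $c$ by $0$ and by
$c_\infty$ in the last integral confines $(S\psi)^j$ to an interval of length
$c_\infty$. Hence $S\psi$ is bounded and
\begin{equation}\label{eq:osc}
  \osc{S\psi}\le c_\infty.
\end{equation}

\section{Convergence of the Damped Scheme}\label{sec:exact}

Everything we need to know about $E$ is contained in the next lemma, whose proof
is in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Let $\psi,\psi'$ be feasible, with $h=\psi'-\psi\in L_1(\nu_{\psi'})$. Then the
quantities
\[
  A=\int\log\frac{m_{\psi'}}{m_\psi}\,d\gamma_{\psi'},\qquad
  B=\int\log\frac{p_{\psi'}}{p_\psi}\,d\gamma_{\psi'}
\]
are nonnegative, and
\begin{equation}\label{eq:key}
  E(\psi')-E(\psi)-\ip{h}{\nu-\nu_{\psi'}}
  \;=\;\tau A+\lambda B\;\ge\;\sigma\KL(\nu_{\psi'},\nu_\psi).
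\end{equation}
\end{lemma}

In our notation, \cite[Algorithm~1]{CV} takes the following form. The two
expressions for the update agree by \eqref{eq:marginal}.

\begin{scheme}[Damped Sinkhorn iterations]\label{alg:exact}
Start from $\psi_0=0$ and set $\psi_{t+1}=\psi_t^+$, where
\begin{equation}\label{eq:update}
  \psi^+=\psi-\sigma\log r_\psi=(1-\eta)\psi+\eta S\psi.
\end{equation}
\end{scheme}

\begin{theorem}\label{thm:main}
Let $\lambda,\tau>0$ and let $\psi^*$ maximize $E$ over $L_1(\nu)$. For every
$t\ge1$, the iterates of Algorithm~\ref{alg:exact} satisfy
\[
  E(\psi^*)-E(\psi_t)\le\frac{c_\infty^2}{\min(\lambda,\tau)}\,\frac1t.
\]
\end{theorem}

Substituting $\psi'=\psi^+$ in Lemma~\ref{lem:key} gives the progress of one step;
see Appendix~\ref{app:step}. The first term on the right below is the bound of
\cite[Proposition~1]{CV}. The second accounts for our better constant.

\begin{proposition}\label{prop:step}
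If $\psi$ is feasible, then so is $\psi^+$, and
\[
  E(\psi^+)-E(\psi)\ge\sigma\KL(\nu,\nu_\psi)+\sigma\KL(\nu_{\psi^+},\nu).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\delta_t=E(\psi^*)-E(\psi_t)\ge0$ and $\nu_t=\nu_{\psi_t}$. By
\eqref{eq:osc}, \eqref{eq:update} and induction, $\osc{\psi_t}\le c_\infty$. No
step can improve on $\psi^*$, so Proposition~\ref{prop:step} forces
$\nu_{\psi^*}=\nu$. By \eqref{eq:marginal}, this means $\psi^*=S\psi^*$ outside a
$\nu$-null set. We may therefore assume $\osc{\psi^*}\le c_\infty$ as well.

Lemma~\ref{lem:key} with $(\psi,\psi')=(\psi^*,\psi_t)$ gives the first inequality
in
\begin{equation}\label{eq:gap}
  \delta_t\le\ip{\psi^*-\psi_t}{\nu-\nu_t}\le c_\infty\|\nu-\nu_t\|_1.
\end{equation}
For the second, subtract a constant from each component of $\psi^*-\psi_t$ to
bring its values into $[-c_\infty,c_\infty]$. This does not change the integral,
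because $\nu$ and $\nu_t$ both give mass $w_j$ to $\{j\}\times\mathcal X$.

If $c_\infty=0$, then \eqref{eq:gap} proves the theorem. Otherwise
Proposition~\ref{prop:step}, Pinsker's inequality and \eqref{eq:gap} give, for
all $s\ge0$,
\[
  \delta_s-\delta_{s+1}
  \ge\frac{\sigma}{2c_\infty^2}\big(\delta_s^2+\delta_{s+1}^2\big)
  \ge\frac{\sigma}{c_\infty^2}\,\delta_s\delta_{s+1}.
\]
We may suppose $\delta_t>0$, so that $\delta_0\ge\dots\ge\delta_t>0$. Dividing by
$\delta_s\delta_{s+1}$ and summing over $s<t$ yields
$1/\delta_t\ge\sigma t/c_\infty^2$.
\end{proof}

Lemma~\ref{lem:key} also controls the barycenters. For $\psi'=\psi^*$ the linear
term in \eqref{eq:key} vanishes, so every feasible $\psi$ satisfies
\[
  \tau\KL(\mu_{\psi^*},\mu_\psi)=\tau A\le E(\psi^*)-E(\psi).
\]
This is \cite[Lemma~1]{CV}.

\section{Convergence of the Approximate Scheme}\label{sec:inexact}

When $\mu_\psi$ can only be sampled, the density $r_\psi$ has to be estimated.
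Assume $c_\infty>0$. The following conditions describe how accurate the estimate
must be.

\begin{definition}[Approximate iterations]\label{def:inexact}
Let $\varepsilon\ge0$. A sequence $(\psi_t)_{t\ge0}$ is
\emph{$\varepsilon$-approximate} if $\psi_0=0$ and
$\psi_{t+1}=\psi_t-\sigma\log\widetilde r_t$, where $\widetilde r_t>0$, the
measure $\widetilde\nu_t=\widetilde r_t\,\nu$ has mass one, and
\begin{enumerate}
  \item $\|\widetilde\nu_t-\nu_{\psi_t}\|_1\le\varepsilon/c_\infty$;
  \item $\ip{r_{\psi_t}/\widetilde r_t}{\nu}\le1+\varepsilon^2/(2c_\infty^2)$;
  \item $\osc{\psi_{t+1}}\le c_\infty$.
\end{enumerate}
\end{definition}

The iterates of \cite[Algorithm~2]{CV} meet these conditions, the first two by
averaging over $j$ and the third by induction. Here we read the oracle of
\cite[Definition~1]{CV} as it is used in that paper: it returns probability
measures, and its oscillation condition concerns the updated potential. We
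recover \cite[Theorem~2]{CV}, with the proof given in
Appendix~\ref{app:inexact}.

\begin{theorem}\label{thm:inexact}
Let $\psi^*$ maximize $E$ and let $(\psi_t)$ be $\varepsilon$-approximate. Let
$T\le\infty$ be the first time at which $E(\psi^*)-E(\psi_t)\le2\varepsilon$. For
all integers $1\le t\le T$,
\[
  E(\psi^*)-E(\psi_t)\le2\varepsilon+\frac{2c_\infty^2}{\min(\lambda,\tau)}\,\frac1t.
\]
\end{theorem}

We do not revisit the implementation of the oracle by Langevin sampling
\cite[Section~4.1]{CV}.

\section{Conclusion}

The outer and inner penalties weight the two terms of one chain rule for relative
entropy. Bounding both weights below by their minimum and passing to a marginal
gives the damping factor and the rate of the damped Sinkhorn algorithm. Since
identity \eqref{eq:key} is exact, it also shows what this bound discards:
$(\tau-\sigma)A+(\lambda-\sigma)B$, and the loss in data processing. These terms
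may be useful in studying longer steps.

\begin{thebibliography}{99}

\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space.
\emph{SIAM Journal on Mathematical Analysis}, 43(2):904--924, 2011.

\bibitem{AB} J.~Altschuler and E.~Boix-Adser\`a. Wasserstein barycenters are
NP-hard to compute. \emph{SIAM Journal on Mathematics of Data Science}, 4(1),
2022.

\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time
approximation algorithms for optimal transport via Sinkhorn iteration. In
\emph{NeurIPS}, 2017.

\bibitem{AKL} P.-C.~Aubin-Frankowski, A.~Korba, and F.~L\'eger. Mirror descent
with relative smoothness in measure spaces, with application to Sinkhorn and EM.
In \emph{NeurIPS}, 2022.

\bibitem{BCCNP} J.-D.~Benamou, G.~Carlier, M.~Cuturi, L.~Nenna, and G.~Peyr\'e.
Iterative Bregman projections for regularized transportation problems.
\emph{SIAM Journal on Scientific Computing}, 37(2):A1111--A1138, 2015.

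\bibitem{C} L.~Chizat. Doubly regularized entropic Wasserstein barycenters.
\emph{Foundations of Computational Mathematics}, 2025. arXiv:2303.11844.

\bibitem{CV} L.~Chizat and T.~Va\v{s}kevi\v{c}ius. Computational guarantees for
doubly entropic Wasserstein barycenters via damped Sinkhorn iterations.
arXiv:2307.13370, 2023. Conference version in \emph{NeurIPS}, 2023. Numbering
refers to the arXiv version.

\bibitem{CD} M.~Cuturi and A.~Doucet. Fast computation of Wasserstein
barycenters. In \emph{ICML}, 2014.

\bibitem{DGK} P.~Dvurechensky, A.~Gasnikov, and A.~Kroshnin. Computational optimal
transport: Complexity by accelerated gradient descent is better than by
Sinkhorn's algorithm. In \emph{ICML}, 2018.

\bibitem{K} A.~Kroshnin, N.~Tupitsa, D.~Dvinskikh, P.~Dvurechensky, A.~Gasnikov,
and C.~Uribe. On the complexity of approximating Wasserstein barycenters. In
\emph{ICML}, 2019.

\bibitem{L} F.~L\'eger. A gradient descent perspective on Sinkhorn. \emph{Applied
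Mathematics \& Optimization}, 84, 2021. Numbering refers to arXiv:2002.03758.

\bibitem{Pan} J.~Pan, S.~Dai, L.~Yang, Y.~Wang, J.~Li, and M.~Yan. Newton method
for fixed-support doubly entropic Wasserstein barycenter. arXiv:2607.29109, 2026.

\bibitem{P} G.~Peyr\'e. Robust sublinear convergence rates for iterative Bregman
projections. arXiv:2602.01372, 2026.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to
Learning}. Cambridge University Press, 2025.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $(X,J,Y)\sim\gamma_{\psi'}$. Since $J\sim w$ is independent of $X$,
\[
  \mathbf E\big[\phi^J_{\psi'}(X)-\phi^J_\psi(X)\big]
  =\mathbf E\big[V_{\psi'}(X)-V_\psi(X)\big]=:v,
\]
and $v$ is finite because these functions are bounded. Taking logarithms in
\eqref{eq:densities} and integrating gives
\begin{align*}
  \tau A&=-v-\tau\log(Z_{\psi'}/Z_\psi),\\
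  \lambda B&=v+\ip{h}{\nu_{\psi'}}.
\end{align*}
By \eqref{eq:dual}, the sum of these two lines is the equality in \eqref{eq:key}.

Now $A=\KL(\mu_{\psi'},\mu_\psi)$, and $B$ is the average relative entropy between
the conditional laws of $Y$ given $(X,J)$ under $\gamma_{\psi'}$ and
$\gamma_\psi$. Both are therefore nonnegative, and data processing gives
\[
  \tau A+\lambda B\ge\sigma(A+B)=\sigma\KL(\gamma_{\psi'},\gamma_\psi)
  \ge\sigma\KL(\nu_{\psi'},\nu_\psi).\tag*{$\square$}
\]

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

Apply Lemma~\ref{lem:key} with $\psi'=\psi^+$, so that $h=-\sigma\log r_\psi$:
\begin{align*}
  \frac{E(\psi^+)-E(\psi)}{\sigma}
  &\ge-\int\log r_\psi\,d\nu
    +\int\Big(\log r_\psi+\log\frac{r_{\psi^+}}{r_\psi}\Big)d\nu_{\psi^+}\\
  &=\KL(\nu,\nu_\psi)+\KL(\nu_{\psi^+},\nu).
\end{align*}
The hypotheses of the lemma are immediate when $\psi$ is bounded. For a general
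feasible $\psi$, use \eqref{eq:update}, the boundedness of $S\psi$ and
$0<\eta\le1$ to find constants $C,C'$ with
\[
  (1+|h|)\,e^{\psi^+/\lambda}\le C(1+|\psi|)\,e^{(1-\eta)\psi/\lambda}
  \le C'\big(1+|\psi|+e^{\psi/\lambda}\big)\in L_1(\nu).
\]
Thus $\psi^+\in L_1(\nu)$ is feasible, and $h\in L_1(\nu_{\psi^+})$ by
\eqref{eq:marginal}. \qed

\section{Proof of Theorem~\ref{thm:inexact}}\label{app:inexact}

Define $\delta_t$ and $\nu_t$ as before, and write $r_t=r_{\psi_t}$. The iterates
are bounded by condition~3. Lemma~\ref{lem:key} with
$h=-\sigma\log\widetilde r_t$, followed by Jensen's inequality, gives
\[
  \frac{\delta_t-\delta_{t+1}}{\sigma}
  \ge\KL(\nu,\widetilde\nu_t)-\int\log\frac{r_t}{\widetilde r_t\,r_{t+1}}\,d\nu_{t+1}
  \ge\KL(\nu,\widetilde\nu_t)-\log\ip{r_t/\widetilde r_t}{\nu}.
\]
From here we argue as in \cite[Appendix~C]{CV}. By condition~2, the last logarithm
is at most $\varepsilon^2/(2c_\infty^2)$. The only property of $\psi_t$ used in
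\eqref{eq:gap} was $\osc{\psi_t}\le c_\infty$, so condition~1 yields
$\delta_t-\varepsilon\le c_\infty\|\nu-\widetilde\nu_t\|_1$. For $t<T$ we have
$a_t:=\delta_t-2\varepsilon>0$, and Pinsker's inequality gives
\[
  a_t-a_{t+1}\ge\frac{\sigma}{2c_\infty^2}\big((a_t+\varepsilon)^2-\varepsilon^2\big)
  \ge\frac{\sigma}{2c_\infty^2}\,a_t^2.
\]
If $t+1<T$, then $a_t\ge a_{t+1}>0$, and hence
$1/a_{t+1}-1/a_t\ge\sigma/(2c_\infty^2)$. Summing proves the bound for
$1\le t<T$. At $t=T$ it holds by the definition of $T$. \qed

\end{document}
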